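# THE CRITICAL CONTRACTION CONSTANT OF THE NEAREST-POINT ISHIKAWA ALGORITHM FOR SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the Ishikawa algorithm, with selections of least residual, for set-valued mixed variational inequalities whose fixed point mapping is a $\theta$-contraction in the Hausdorff metric. In a Hilbert space of dimension at least three, it converges to a solution for all such problems and all admissible step sizes if and only if $\theta<1/3$. From $1/3$ on, it can converge to a point which is not a solution. We also determine the critical constant of this iteration for set-valued contractions of every Banach space of dimension at least two. The values of the contractions are not assumed convex.

*Key words and phrases:* variational inequalities, Ishikawa iteration, set-valued contraction, nearest point.

## 1. Introduction

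The resolvent operator turns a mixed variational inequality into a fixed point problem. This approach was developed by Hassouni and Moudafi [3] and carried over to set-valued data by Ding [2] and by Noor, Noor and Rassias [10]. Jeong [5] applied the two-step scheme of Ishikawa [4], with outer steps $\alpha_n$ and inner steps $\beta_n$, to the resulting set-valued mapping $F$. He proved strong convergence whenever an explicit Lipschitz constant $\theta$ of $F$ is less than one and $\sum\alpha_n=\infty$.

The Lipschitz condition in [5] uses the quantity $M(B,C)=\sup\{\|b-c\|:b\in B,\ c\in C\}$. Since $M(B,B)$ is the diameter of $B$, it forces the data to be single-valued. Liu and Li [6] observed a related collapse caused by monotonicity. We ask how far the convergence theorem extends when $M$ is replaced by the Hausdorff metric. Solutions still exist by Nadler's theorem [9], but arbitrary selections fail even for a constant mapping $F$. The usual remedy is to select a point of $F(x)$ nearest to $x$, which amounts to minimizing the residual.

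With this rule the Picard and Mann iterations converge for every $\theta<1$; see Medjic [8] for generic results on the former in the nonexpansive case. The results known to us for the Ishikawa iteration need additional information. Sastry and Babu [11] select points nearest to a known fixed point. Song and Wang [13] assume the endpoint condition, that $F(x^*)=\{x^*\}$ at every fixed point. Shahzad and Zegeye [12] introduced the nearest-point scheme to avoid that condition, and assumed instead that the nearest-point mapping $P_F$ is nonexpansive. A contraction need satisfy neither assumption.

In this paper we find the critical value of $\theta$ for the nearest-point scheme without these assumptions. In a Banach space $X$ of dimension at least two it is a geometric constant $\kappa(X)\le1/3$, equal to $1/3$ for Hilbert spaces. Below it we prove convergence with an explicit rate. Above it a mapping with at most four values attracts a ball of initial points to a non-solution, for suitable steps. Thus the assumption on $P_F$ in [12] cannot be omitted even for contractions of the Euclidean plane.

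In Hilbert spaces of dimension at least three we show that the value $1/3$ itself fails. There we also compute the critical constant for steps that decay like powers of $n$, with $\alpha_n=O(\beta_n)$ and a sufficiently late starting index. For the classical choice $\alpha_n=\beta_n=n^{-1/2}$ it is $\sqrt3-1$. Finally, we realize the examples as variational inequalities.

## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $D$ denote the Hausdorff metric. Let $N:H\times H\to H$ and $g:H\to H$ be mappings, and let $T,A:H\to2^H$ have nonempty compact values. Let $\phi:H\times H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous in its first argument. The problem studied in [5] is to find $x\in H$, $u\in T(x)$ and $v\in A(x)$ such that

$$\langle N(u,v),y-g(x)\rangle\ge\phi(g(x),x)-\phi(y,x),\qquad\forall y\in H.\tag{2.1}$$

**Special cases**

(1) If $N(u,v)=u-v$, then (2.1) is the problem of Ding [2].

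(2) If $\phi$ does not depend on its second argument, then (2.1) is the problem of [10].

For $\rho>0$ put $J^x_\rho=(I+\rho\,\partial\phi(\cdot,x))^{-1}$. This mapping is nonexpansive.

**DEFINITION 2.1.** The data satisfy *condition (C) with constant* $\theta$ if the following hold.

- The mapping $g$ is $\lambda$-strongly monotone and $\sigma$-Lipschitz.
- The mappings $T$ and $A$ are $\delta$-Lipschitz and $\eta$-Lipschitz for $D$.
- The mapping $N$ is $\beta$-Lipschitz in its first argument and $\gamma$-Lipschitz in its second, and $\langle N(u_1,v)-N(u_2,v),x_1-x_2\rangle\ge\alpha\|x_1-x_2\|^2$ for all $u_i\in T(x_i)$ and $v\in H$.
- For all $x,y,z\in H$, $\|J^x_\rho(z)-J^y_\rho(z)\|\le\mu\|x-y\|$.
- We have $\theta=2\sqrt{1-2\lambda+\sigma^2}+\sqrt{1-2\rho\alpha+\rho^2\beta^2\delta^2}+\rho\gamma\eta+\mu<1$.

These are the hypotheses of [5], with $D$ in place of $M$.

From now on $X$ is a real Banach space of dimension at least two.

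**DEFINITION 2.2.** Let $0\le\theta<1$. A mapping $F:X\to2^X$ with nonempty, bounded, proximinal values is a *$\theta$-contraction* if $D(F(x),F(y))\le\theta\|x-y\|$ for all $x,y$. We write

$$r(x)=\operatorname{dist}(x,F(x)),\qquad P_F(x)=\{w\in F(x):\|w-x\|=r(x)\}.$$

The residual $r$ is continuous, vanishes exactly at the fixed points of $F$, and satisfies

$$r(x)\le\|x-w\|+\theta\|x-y\|\qquad\text{whenever }w\in F(y).\tag{2.2}$$

For $p\ne0$ let $j(p)=\{f\in X^*:\|f\|=1,\ f(p)=\|p\|\}$. Recall that the subdifferential of $t\mapsto\|p+tq\|$ at $0$ is the interval $\{f(q):f\in j(p)\}$. Its largest element is the right derivative.

**DEFINITION 2.3.** We put

$$\kappa(X)=\inf\ \max\Big\{p^*(q),\ \frac{1-q^*(p)}2\Big\},$$

where the infimum is over all unit vectors $p,q$ and all $p^*\in j(p)$, $q^*\in j(q)$.

**LEMMA 2.1.** *We have $0\le\kappa(X)\le1/3$, and $\kappa(X)=1/3$ if $X$ is a Hilbert space. The constant is positive if $X$ is uniformly convex, but $\kappa(\ell_s)\to0$ as $s\to\infty$, and $\kappa(\ell_\infty^2)=0$.*

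PROOF. Clearly $\kappa(X)\ge0$. Take a unit vector $p$, a functional $p^*\in j(p)$ and a vector $z\notin\mathbb Rp$. Minimizing $\|z+tp\|-t/3$ over $t\in\mathbb R$ gives a unit vector $q$ and $q^*\in j(q)$ with $q^*(p)=1/3$. If $p^*(q)\le1/3$, the pair $(p,q)$ shows that $\kappa(X)\le1/3$. Otherwise the pair $(q,p)$ does.

In a Hilbert space $p^*(q)=q^*(p)=\langle p,q\rangle$, and $\max\{c,(1-c)/2\}\ge1/3$ for every $c$. In a uniformly convex space, $q^*(p)\to1$ implies $\|p-q\|\to0$ and hence $p^*(q)\to1$. So $\kappa(X)>0$.

For $0<t<1$, the vectors $p=(t,(1-t^s)^{1/s})$ and $q=(1,0)$ give $\kappa(\ell_s)\le\max\{t^{s-1},(1-t)/2\}$. In $\ell^2_\infty$ take $p=(1,1)$, $q=(1,0)$, $p^*=(0,1)$ and $q^*=(1,0)$. ∎

## 3. Main Results

We first put (2.1) in fixed point form and state the algorithm. We then prove three theorems on set-valued contractions and apply them to (2.1). Set

$$Q(x,u,v)=g(x)-J^x_\rho\big(g(x)-\rho N(u,v)\big),$$

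$$F(x)=\{x-Q(x,u,v):u\in T(x),\ v\in A(x)\}.\tag{3.1}$$

**LEMMA 3.1.** *Let $u\in T(x)$ and $v\in A(x)$. Then $(x,u,v)$ solves (2.1) if and only if $Q(x,u,v)=0$. Under condition (C), the mapping (3.1) is a compact-valued $\theta$-contraction.*

PROOF. We follow [5]. Both statements in the first assertion say that $-N(u,v)\in\partial\phi(\cdot,x)(g(x))$. Under (C) the mapping $Q$ is continuous, so $F(x)$ is compact.

Given $u_1\in T(x)$ and $v_1\in A(x)$, choose $u_2\in T(y)$ and $v_2\in A(y)$ with $\|u_1-u_2\|\le\delta\|x-y\|$ and $\|v_1-v_2\|\le\eta\|x-y\|$. The corresponding points of $F(x)$ and $F(y)$ are at distance at most

$$2\|x-y-(g(x)-g(y))\|+\|x-y-\rho(N(u_1,v_1)-N(u_2,v_1))\|+(\rho\gamma\eta+\mu)\|x-y\|.$$

Expanding the squares of the first two norms bounds this by $\theta\|x-y\|$. ∎

**Algorithm 3.1**

Given a $\theta$-contraction $F$, a point $x_0$ and steps $\alpha_n,\beta_n\in[0,1]$, compute

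$$\begin{aligned}y_n&=(1-\beta_n)x_n+\beta_nw_n,&&w_n\in P_F(x_n),\\ x_{n+1}&=(1-\alpha_n)x_n+\alpha_nz_n,&&z_n\in P_F(y_n).\end{aligned}$$

The steps are *admissible* if $\sum\alpha_n=\infty$.

REMARK 3.1. This is the scheme of [12]. For the mapping (3.1) it is Algorithm 3.1 of [5], with $(u,v)$ chosen at each evaluation to minimize $\|Q\|$. The constants of Definition 2.1 do not occur in Theorems 3.1–3.3, and we reuse their letters there.

Our convergence theorem rests on a descent inequality of Caristi's type [1].

**THEOREM 3.1.** *Let $F$ be a $\theta$-contraction of $X$ with $\theta<\kappa=\kappa(X)$. Every sequence generated by Algorithm 3.1 satisfies*

$$r(x_{n+1})+(\kappa-\theta)\|x_{n+1}-x_n\|\le r(x_n).\tag{3.2}$$

*If the steps are admissible, then $\{x_n\}$ converges strongly to a fixed point $x^*$ of $F$, and*

$$\|x_n-x^*\|\le\frac{r(x_0)}{\kappa-\theta}\prod_{i<n}\big[1-(1-\theta)(\kappa-\theta)\alpha_i\big].\tag{3.3}$$

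PROOF. If $r(x_n)=0$, then $x_{n+1}=x_n$. Otherwise translate and dilate so that $x_n=0$ and $w_n=p$ is a unit vector. Write $\alpha=\alpha_n$, $\beta=\beta_n$ and $z_n=Rq$, with $R\ge0$ and $\|q\|=1$. Then $y_n=\beta p$ and $x_{n+1}=tq$, where $t=\alpha R$.

Applying (2.2) at $y_n$ and at $x_n$, we get

$$\|Rq-\beta p\|\le1-\beta+\theta\beta,\qquad1-\theta\beta\le R\le1+\theta\beta.\tag{3.4}$$

Applying it at $x_{n+1}$, first with $w_n\in F(x_n)$ and then with $z_n\in F(y_n)$, we get

$$r(tq)\le\|p-tq\|+\theta t,\tag{3.5}$$

$$r(tq)\le R-t+\theta\|tq-\beta p\|.\tag{3.6}$$

Fix $0<c<\kappa-\theta$ and suppose that $r(tq)>1-ct$. Then $t>0$. By (3.4),

$$\|tq-\beta p\|\le\alpha\|Rq-\beta p\|+(1-\alpha)\beta\le\beta+\alpha(1-\beta).$$

Also $\theta\alpha=\theta t/R\le t/2$, because $\theta<1/3$. Hence (3.6) gives

$$1-ct<R+\theta\beta-t(1+\beta)/2.$$

Let $q^*\in j(q)$. By (3.4), $R-\beta q^*(p)\le1-\beta+\theta\beta$. Since $c<1/2$, the last two inequalities yield

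$$\beta q^*(p)>\beta(1-2\theta)+t\Big(\frac{1+\beta}2-c\Big)\ge\beta\big[1-2\theta+(1-c)t\big].$$

Therefore $\beta>0$ and

$$q^*(p)>1-2\theta+(1-c)t.\tag{3.7}$$

By (3.5), the convex function $m(s)=\|p-sq\|+(\theta+c)s$ satisfies $m(t)>1=m(0)$. Its minimum on $[0,t]$ is thus attained at some $s<t$. There $\|p-sq\|\le1$, while (3.7) and $t\le2$ give

$$q^*(p-sq)\ge1-2(\theta+c)>0.$$

So the unit vector $\bar p=(p-sq)/\|p-sq\|$ satisfies $(1-q^*(\bar p))/2\le\theta+c$. The right derivative of $m$ at $s$ is nonnegative, so some $f\in j(\bar p)$ satisfies $f(q)\le\theta+c$. Hence $\kappa\le\theta+c$, a contradiction. Letting $c\uparrow\kappa-\theta$ proves (3.2).

Summing (3.2), we see that $\{x_n\}$ has a limit $x^*$ and that $\|x_n-x^*\|\le r(x_n)/(\kappa-\theta)$. By (3.4), $\|x_{n+1}-x_n\|\ge(1-\theta)\alpha_nr(x_n)$. Thus

$$r(x_{n+1})\le[1-(1-\theta)(\kappa-\theta)\alpha_n]\,r(x_n).$$

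This gives (3.3), and $r(x^*)=0$ when $\sum\alpha_n=\infty$. ∎

The constant $\kappa(X)$ cannot be increased in any space.

**THEOREM 3.2.** *Let $\kappa(X)<\theta<1$. For every sufficiently small $b>0$ there are $\varepsilon>0$ and a $\theta$-contraction $F$ of $X$, with at most four points in each value, having the following property. If*

$$\|x_0\|\le\varepsilon,\qquad0\le\alpha_n\le\varepsilon,\qquad|\beta_n-b|\le\varepsilon\quad(n\ge0),$$

*then every sequence generated by Algorithm 3.1 satisfies $r(x_n)\ge1/2$ for all $n$. If moreover $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to0$, although $0\notin F(0)$.*

PROOF. Choose unit vectors $p,q$ and functionals $p^*\in j(p)$, $q^*\in j(q)$ with $p^*(q)<\theta$ and $q^*(p)>1-2\theta$. For small $t>0$ and any $f\in j(p-tq)$ we have

$$1-tf(q)\ge\|p-tq\|\ge1-tp^*(q).$$

After replacing $p$ by $(p-tq)/\|p-tq\|$, we may therefore assume that $\max_{f\in j(p)}f(q)<\theta$, still with $q^*(p)>1-2\theta$.

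Fix $\lambda$ with $1-\theta<\lambda<q^*(p)+\theta$, and put

$$z=bp+(1-\lambda b)q,\qquad h=z-\theta\|z\|p.$$

Let $b<1/2$ be so small that $\max_{f\in j(p)}f(h)<0$. Then there are $c,\bar s>0$ such that

$$\|p+sh\|\le1-cs,\qquad\|p-sh\|\ge1+cs\qquad(0\le s\le\bar s).\tag{3.8}$$

The second inequality follows from the first by the triangle inequality. Take $z^*\in j(z)$ and $0<\delta\le\min\{1/4,\bar s\|z\|\}$ with

$$8\delta<b\min\{\lambda-1+\theta,\ q^*(p)+\theta-\lambda\}.\tag{3.9}$$

Define $F(x)=\{G_+(x),G_-(x),K_+(x),K_-(x)\}$, where

$$G_\pm(x)=\pm\big(1+\theta\max\{\pm z^*(x),\ \|x\|-2\delta\}\big)p,$$

$$K_\pm(x)=\pm\big(z+\theta\max\{0,\ \|x\mp bp\|-2\delta\}\,q\big).$$

Each of these four mappings is $\theta$-Lipschitz. So $F$ is a $\theta$-contraction, and $F(-x)=-F(x)$.

Let $\|x\|\le\delta$. Then $G_\pm(x)=\pm p+\theta z^*(x)p$, so that $1-2\delta\le\|G_\pm(x)-x\|\le1+2\delta$. Applying $\pm q^*$ gives

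$$\|K_\pm(x)-x\|\ge1+b(q^*(p)+\theta-\lambda)-4\delta>1+2\delta.$$

Hence $r(x)\ge1/2$ and $P_F(x)\subset\{G_+(x),G_-(x)\}$.

Next let $\|y-bp\|\le2\delta$. Then $K_+(y)=z$, and

$$\begin{aligned}\|z-y\|&\le1-\lambda b+2\delta,\\ \|G_\pm(y)-y\|&\ge1-(1-\theta)b-6\delta,\\ \|K_-(y)-y\|&\ge1-\lambda b+2b(q^*(p)+\theta)-6\delta.\end{aligned}$$

By (3.9), $P_F(y)=\{z\}$. By symmetry, $P_F(-y)=\{-z\}$.

Suppose that $\varepsilon\le\delta$ and $\|x_n\|\le\delta$. Then $w_n=G_{\sigma_n}(x_n)$ for a sign $\sigma_n$, and $\|y_n-\sigma_nbp\|\le2\delta$. Hence $z_n=\sigma_nz$. Writing $x_n=s_nz+\xi_n$ with $z^*(\xi_n)=0$, we obtain

$$\xi_{n+1}=(1-\alpha_n)\xi_n,\qquad s_{n+1}=(1-\alpha_n)s_n+\alpha_n\sigma_n.$$

We have $|s_n|\le\bar s$ and $G_\pm(x_n)-x_n=\pm p-s_nh-\xi_n$. So (3.8) shows that $\sigma_n=-\operatorname{sign}s_n$ whenever $c|s_n|>\|\xi_n\|$. In all cases, therefore,

$$|s_{n+1}|\le\max\{|s_n|-\alpha_n,\ \|\xi_n\|/c+\alpha_n\}.\tag{3.10}$$

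Choose $\varepsilon$ so small that the bounds

$$\|\xi_n\|\le2\varepsilon,\qquad|s_n|\le\varepsilon\max\{1/\|z\|,\ 1+2/c\}$$

imply $\|x_n\|\le\delta$. These bounds then hold for all $n$ by induction, and so $r(x_n)\ge1/2$.

If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $\xi_n\to0$. For any $e>0$, the second term in (3.10) is eventually at most $e$. From then on $|s_n|$ decreases by at least $\alpha_n$ per step until it enters $[0,e]$, where it stays. Thus $x_n\to0$, while $r(0)=1$. ∎

The inner steps in Theorem 3.2 stay away from zero, whereas Ishikawa's original conditions require $\beta_n\to0$. To treat vanishing steps, define for $\nu\ge0$

$$\Theta(\nu)=\min_{\|p\|=\|q\|=1}\max\Big\{\langle p,q\rangle,\ \frac{1+\nu-\langle p,q\rangle}{1+\|p-\nu q\|}\Big\},$$

where $p,q$ lie in the Euclidean plane. Then $0<\Theta(\nu)<1$; for the upper bound take $p\perp q$. Clearly $\Theta(0)=1/3$.

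For $\nu=1$ the fraction equals $(1+\ell^2/2)/(1+\ell)$, where $\ell=\|p-q\|$. Its minimum $\sqrt3-1$ is attained at $\ell=\sqrt3-1$, where also $\langle p,q\rangle=\sqrt3-1$. Hence $\Theta(1)=\sqrt3-1$.

**THEOREM 3.3.** *Let $H$ be a Hilbert space with $\dim H\ge3$. Let $\alpha_n=a_0n^{-a}$ and $\beta_n=b_0n^{-b}$, where $a_0,b_0>0$ and $0<b\le a\le1$, and put $\nu=\lim\alpha_n/\beta_n$. Start Algorithm 3.1 at an index $n_0$ at which both steps are at most one.*

*(i) If $\theta<\Theta(\nu)$, the iterates converge to a fixed point for every $\theta$-contraction and every initial point.*

*(ii) If $\Theta(\nu)<\theta<1$, then for every sufficiently large $n_0$ there are a compact-valued $\theta$-contraction $F$ and an initial point such that all nearest points used by the algorithm are unique and $x_n\to0\notin F(0)$.*

*(iii) The conclusion of (ii) also holds for $\theta=1/3$, $\alpha_n=1/n$ and $\beta_n=n^{-1/2}$.*

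PROOF. Write $\Theta=\Theta(\nu)$. For (i) we use the normalization in the proof of Theorem 3.1, noting that (3.4)–(3.6) hold for every $\theta<1$. By (3.4), $t\to0$ and $t/\beta_n\to\nu$. If $\langle p,q\rangle\ge\Theta$, then (3.5) gives

$$r(tq)\le1-t(\Theta-\theta-t/2).$$

Otherwise $1+\nu-\langle p,q\rangle\ge\Theta(1+\|p-\nu q\|)$. By (3.4), $R\le1-\beta_n(1-\theta-\langle p,q\rangle)$, and so (3.6) gives

$$r(tq)\le1-\beta_n\big[1+\nu-\langle p,q\rangle-\theta(1+\|p-\nu q\|)-o(1)\big]\le1-\beta_n(\Theta-\theta-o(1)).$$

Thus (3.2) holds for large $n$ with $(\Theta-\theta)/(2+2\nu)$ in place of $\kappa-\theta$. Convergence follows as before.

We prove (ii) and (iii) together, constructing first the orbit and then the mapping. A *site* is a triple $\Sigma=(\xi,e,d)$ consisting of a point, a unit vector and a real number. For two sites put

$$E(\Sigma,\Sigma')=d'-d+\langle\xi'-\xi,e\rangle.$$

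*Step 1: four sites in a plane.* Let $p,q\in H$ attain the minimum defining $\Theta$. Put $c=\langle p,q\rangle$, $\ell=\|p-\nu q\|$ and $\lambda=1-\Theta$. Then

$$c\le\Theta,\qquad\lambda+\nu-c\le\Theta\ell,$$

and $|c|<1$ because $\Theta<1$. For $s\ge0$ define the sites $\Sigma_i=(\xi_i,e_i,l_i)$ by

$$\Sigma_1=(0,p,0),\quad\Sigma_2=(sq,-p,0),\quad\Sigma_3=(p,q,-\lambda),\quad\Sigma_4=(sq-p,-q,-\lambda).$$

We claim that, for $s$ near $\nu$,

$$E(\Sigma_i,\Sigma_j)\le\big(\Theta+O(|s-\nu|)\big)\|\xi_j-\xi_i\|.\tag{3.11}$$

By the symmetry $x\mapsto sq-x$, we may assume that $i\in\{1,3\}$ and $j\ne i$. We have $E(\Sigma_1,\Sigma_2)=sc\le\Theta s$. For the other five pairs $\|\xi_j-\xi_i\|\ge\sqrt{1-c^2}$, so it suffices to check them at $s=\nu$:

$$\begin{aligned}E(\Sigma_1,\Sigma_3)&=1-\lambda=\Theta,\\ E(\Sigma_1,\Sigma_4)&=\nu c-1-\lambda\le\Theta(\nu-1)\le\Theta\ell,\\ E(\Sigma_3,\Sigma_2)&=\lambda+\nu-c\le\Theta\ell,\\ E(\Sigma_3,\Sigma_1)&=\lambda-c\le\Theta\ell-\nu\le\Theta,\\ E(\Sigma_3,\Sigma_4)&=\nu-2c\le\Theta(2\ell-\nu)\le\Theta\|2p-\nu q\|.\end{aligned}$$

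*Step 2: the orbit.* The orbit will follow a shrinking copy of this pattern while drifting along a unit vector $k$ orthogonal to $p$ and $q$. For large $n$ put

$$\tau_n=n^{a-1-b/4},\qquad\omega_n=\sqrt{1-\tau_n^2},\qquad h_n=\sum_{i\ge n}\alpha_i\tau_i,\qquad d_n=1+\sum_{i\ge n}\alpha_i\tau_i^2,$$

$$L_n=\beta_nd_n,\qquad\bar d_n=d_n-L_n(\tau_n^2+\lambda\omega_n^2),$$

$$R_n=L_n\omega_nc+\sqrt{\bar d_n^{\,2}-L_n^2\omega_n^2(1-c^2)-\tau_n^2(1-L_n)^2}.$$

Here $\tau_n\downarrow0$ and $h_n-h_{n+1}=a_0n^{-1-b/4}$. The vectors

$$p_n=(-1)^n\omega_np-\tau_nk,\qquad q_n=\big((-1)^nR_nq-\tau_nk-L_np_n\big)/\bar d_n$$

have norm one, the second by the choice of $R_n$. For each parity of $n$, both $R_n$ and $q_n$ are smooth functions of $(\beta_n,\tau_n,d_n)$ near $(0,0,1)$. Setting $\beta_n=0$ in the formula for $q_n$ gives $(-1)^n(1-\tau_n^2/d_n^2)^{1/2}q-(\tau_n/d_n)k$. Hence

$$q_n=(-1)^n\omega_nq-\tau_nk+O\big(\beta_n+\tau_n(d_n-1)\big).\tag{3.12}$$

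Put $t_n=\alpha_nR_n$ and $\mu_n=-\frac12\sum_{i\ge n}(-1)^i(t_i-t_{i+1})$. The increments of $\beta_n,\tau_n,d_n$ are $O(1/n)$. It follows that each of the sequences

$$t_n,\qquad\mu_n,\qquad L_n\omega_n,\qquad L_n\tau_n,\qquad d_n-\bar d_n\tag{3.13}$$

is $O(\beta_n)$ and has increments $O(\beta_n/n)=O(n^{-3b/4})(h_n-h_{n+1})$. Define

$$x_n=\big(\mu_n-\tfrac12(-1)^nt_n\big)q+h_nk,$$

$$w_n=x_n+d_np_n,\qquad y_n=x_n+L_np_n,\qquad z_n=y_n+\bar d_nq_n.$$

Then $y_n-x_n=\beta_n(w_n-x_n)$ and

$$x_{n+1}-x_n=(-1)^nt_nq-\alpha_n\tau_nk=\alpha_n(z_n-x_n).$$

Also $x_n\to0$ and $d_n\to1$. We call $(x_n,p_n,d_n)$ and $(y_n,q_n,\bar d_n)$ the *sites of index $n$*.

*Step 3: compatibility.* We show that, if $n_0$ is large, any two different sites $\Sigma,\Sigma'$ of indices $n,m\ge n_0$ satisfy

$$E(\Sigma,\Sigma')<\theta\|\xi'-\xi\|.\tag{3.14}$$

Let $\Delta=|h_m-h_n|$ and $l=\min\{m,n\}$. We have

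$$\xi'-\xi=(h_m-h_n)k+O(\beta_l),\qquad|d'-d|\le\tau_l\Delta+O(\beta_l),\qquad\langle k,e\rangle=O(\tau_l).$$

So $E(\Sigma,\Sigma')=O(\tau_l\Delta+\beta_l)$. We can therefore fix $K$ such that, for large $n_0$,

$$\Delta\ge K\beta_l\quad\Longrightarrow\quad\|\xi'-\xi\|\ge\frac\Delta2\ \text{ and }\ E(\Sigma,\Sigma')\le\frac\theta2\|\xi'-\xi\|.\tag{3.15}$$

It remains to treat $\Delta<K\beta_l$. Since $h_l-h_{2l}$ is of order $l^{-b/4}$, we then have $\max\{m,n\}<2l$ for large $n_0$. Each sequence in (3.13) thus changes by $O(n^{-3b/4}\Delta)$ between $n$ and $m$. Moreover $\tau_i-\tau_{i+1}=O(\tau_i/i)=O(h_i-h_{i+1})$, so that

$$d_m-d_n=\tau_n(h_m-h_n)+O(\Delta^2),\qquad\Delta^2=O(\beta_n\Delta).$$

Put $B=L_n\omega_n$ and use Step 1 with $s=t_n/B$, which tends to $\nu$. Give an $x$-site the type 1 or 2, and a $y$-site the type 3 or 4, according as its index has the parity of $n$ or not. Let $i,j$ be the types of $\Sigma,\Sigma'$. Let $\chi,\chi'$ be $1$ for a $y$-site and $0$ for an $x$-site, and put

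$$\zeta=h_m-h_n-L_n\tau_n(\chi'-\chi),\qquad\varepsilon_n=n^{-3b/4}+\tau_n(d_n-1)+|s-\nu|.$$

The preceding estimates and (3.12) give

$$\begin{aligned}\xi'-\xi&=(-1)^nB(\xi_j-\xi_i)+\zeta k+O(\varepsilon_n\Delta),\\ d'-d&=\omega_nB(l_j-l_i)+\tau_n\zeta+O(\varepsilon_n\Delta),\\ e&=(-1)^n\omega_ne_i-\tau_nk+O(\varepsilon_n).\end{aligned}$$

Let $W=(B^2\|\xi_j-\xi_i\|^2+\zeta^2)^{1/2}$. If $\chi=\chi'$, then $m\ne n$ and $W\ge\Delta>0$. If $\chi\ne\chi'$, then $W\ge B\sqrt{1-c^2}$ and $\Delta\le|\zeta|+L_n\tau_n$. In both cases $W>0$ and $\Delta=O(W)$, whence $\|\xi'-\xi\|=(1+O(\varepsilon_n))W$.

The terms $\tau_n\zeta$ cancel in $E(\Sigma,\Sigma')$, and (3.11) yields

$$E(\Sigma,\Sigma')=\omega_nB\,E(\Sigma_i,\Sigma_j)+O(\varepsilon_nW)\le\big(\omega_n\Theta+O(\varepsilon_n)\big)\|\xi'-\xi\|.$$

In case (ii), $\varepsilon_n\to0$ and $\Theta<\theta$, so (3.14) follows. In case (iii), $\Theta=\theta$, and

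$$\tau_n=n^{-1/8},\qquad d_n-1=O(n^{-1/4}),\qquad|s-\nu|=O(n^{-1/2}).$$

Thus $\varepsilon_n=O(n^{-3/8})$, whereas $\omega_n\le1-\frac12n^{-1/4}$. Again (3.14) follows.

*Step 4: the mapping.* In the manner of McShane's extension formula [7], let $F(x)$ be the closure of

$$\{\xi+(d+\theta\|x-\xi\|)e:\ (\xi,e,d)\text{ is a site of index at least }n_0\}.$$

This is a bounded subset of a three-dimensional space, and each listed point is a $\theta$-Lipschitz function of $x$. So $F$ is a compact-valued $\theta$-contraction.

Fix a site $\Sigma'$. It contributes the point $\xi'+d'e'$ to $F(\xi')$. The point contributed by any other site $\Sigma$ is at distance at least

$$\langle\xi-\xi',e\rangle+d+\theta\|\xi'-\xi\|=d'+\theta\|\xi'-\xi\|-E(\Sigma,\Sigma')>d'$$

from $\xi'$. The excess over $d'$ is bounded away from zero, because (3.15) applies to all but finitely many $\Sigma$. Hence $P_F(\xi')=\{\xi'+d'e'\}$.

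This says that $P_F(x_n)=\{w_n\}$ and $P_F(y_n)=\{z_n\}$. Finally, $r(0)=\lim r(x_n)=\lim d_n=1$. ∎

We now return to the variational inequality.

**THEOREM 3.4.** *Let $\dim H\ge2$, and apply Algorithm 3.1 to the mapping (3.1). Let $(u_n,v_n)$ be the pair selected at $y_n$.*

*(i) Suppose that (C) holds with $\theta<1/3$ and that the steps are admissible. Then $\{x_n\}$ converges to a point $x^*$ at the rate (3.3), with $\kappa=1/3$. The sequence $\{(u_n,v_n)\}$ is relatively compact, and $(x^*,u^*,v^*)$ solves (2.1) for each of its cluster points $(u^*,v^*)$.*

*(ii) Suppose that $1/3<\theta<1$, or that $\theta=1/3$ and $\dim H\ge3$. There are data satisfying (C) with constant $\theta$, admissible steps and an initial point for which $\{x_n\}$ converges to a point that belongs to no solution of (2.1). One can take $g=T=I$, $\phi=0$, $\rho=1$ and $N(u,v)=u-v$.*

*(iii) If $1/3<\theta<1$ and $\dim H\ge3$, the same failure occurs with $A(x)=x+S$ for a fixed segment $S$, and with $N(u,v)=u-\Psi(v)$ for a $\theta$-Lipschitz mapping $\Psi$.*

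PROOF. (i) By Lemmas 2.1 and 3.1, Theorem 3.1 applies. Since $\|y_n-x_n\|\le r(x_n)$, also $y_n\to x^*$. The distance from $(u_n,v_n)$ to the compact set $T(x^*)\times A(x^*)$ therefore tends to zero. As $\|Q(y_n,u_n,v_n)\|=r(y_n)\to0$ and $Q$ is continuous, every cluster point gives a solution.

(ii) For these data the mapping (3.1) is $A$, and the constant in (C) is $\eta$. Take for $A$ the mapping of Theorem 3.2, or that of Theorem 3.3(iii) with the steps renumbered from zero.

(iii) Fix a unit vector $k$ and $\theta'\in(1/3,\theta)$. Let $f_0,\dots,f_3$ be the four mappings constructed in Theorem 3.2 for $\theta'$ and $X=k^\perp$. In that construction all $x_n$ and $y_n$ lie in the unit ball and have residual at most $2$. Composing the $f_i$ with the metric projection onto this ball, we may assume that they are bounded.

Let $\chi_0,\dots,\chi_3$ be a Lipschitz partition of unity on $\mathbb R$ with $\chi_i=1$ on $[i-\frac14,i+\frac14]$. For $L>0$ put $S=[0,3L]k$ and

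$$\Psi(x+Lsk)=\sum_{i=0}^3\chi_i(s)f_i(x)+12\operatorname{dist}(s,\mathbb Z)\,k\qquad(x\in k^\perp,\ s\in\mathbb R).$$

The right side is $\theta'$-Lipschitz in $x$ and $C$-Lipschitz in $s$, with $C$ independent of $L$. So $\Psi$ has Lipschitz constant at most $(\theta'^2+C^2/L^2)^{1/2}$, which is at most $\theta$ for large $L$. Condition (C) then holds with $\gamma=\theta$ and $\eta=1$, and $F(x)=\Psi(x+S)$.

Let $x\in k^\perp$ and $s\in[0,3]$. If $\operatorname{dist}(s,\mathbb Z)>1/4$, then $\Psi(x+Lsk)$ is at distance more than $3$ from $x$. If $0<|s-i|\le1/4$, it is farther from $x$ than $f_i(x)$ is. The nearest points along the orbits of Theorem 3.2 are therefore unchanged, and that theorem gives the conclusion. ∎

REMARK 3.2. The failure comes from choosing the two nearest points independently. Suppose that $z_n$ is instead a point of $F(y_n)$ nearest to $w_n$. Then $\|z_n-w_n\|\le\theta\beta_nr(x_n)$, and (2.2) gives

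$$r(x_{n+1})\le\big[1-\alpha_n\big(1-\theta-\theta(1+\theta)\beta_n\big)\big]r(x_n),\qquad\|x_{n+1}-x_n\|\le2\alpha_nr(x_n).$$

With admissible steps, this variant converges to a fixed point in every Banach space provided that $\theta(1+\theta)\limsup\beta_n<1-\theta$.

REMARK 3.3. In Theorem 3.4(iii) the data $T$ and $A$ have convex values, but $F$ does not. We have not determined the critical constant for contractions that are themselves convex-valued. The borderline case $\theta=\kappa(X)$ is settled here only for Hilbert spaces of dimension at least three.
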